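\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\ET}{\mathbb{E}_T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\allowdisplaybreaks

\begin{document}

\title{Two-Way Clustering without Mixing Rates:\\ When Can Valid Confidence Intervals Shrink?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-way clustered standard errors with serially correlated time effects are justified by a rate of mixing. We study inference when the time effects are only known to be stationary and ergodic. What is possible depends on whether the parameter is invariant to small changes in the frequencies of the macroeconomic states. If it is not, every confidence interval that is valid and shrinks under finitely dependent time effects fails under some $\beta$-mixing time effects with the given one-period law. We prove a converse for semialgebraic models in finitely many means with finite fourth moments, which include overidentified instrumental variable regression. A single interval is valid throughout such a model for all ergodic time effects, and its length with $N$ firms is of order $N^{-1/2}$ wherever invariance holds. For pooled least squares with a non-degenerate firm effect, and for two-way fixed effects if also $N/T^2\to0$, either clustering by firm alone works for all ergodic time effects or no shrinking interval does. Under rank conditions, a bandwidth-free GMM estimator attains the $N^{-1/2}$ rate. With infinitely many moments, valid intervals can shrink although no rate can be guaranteed. All validity statements are asymptotic and pointwise in the one-period law.
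\end{abstract}

\section{Introduction}

Panel observations on firms $i=1,\dots,N$ and periods $t=1,\dots,T$ are commonly modelled as $D_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$, with a firm effect $\alpha_i$, a macroeconomic state $\gamma_t$, and an idiosyncratic shock $\varepsilon_{it}$. Clustered standard errors are attractive because they ask little of the researcher. Clustering by firm (Liang and Zeger, 1986; Arellano, 1987) requires no knowledge of how persistent a firm's shocks are. One would like the same freedom for the macroeconomic state.

Existing two-way methods do not offer it. Cameron, Gelbach, and Miller (2011) treat the time effects as independent, and Thompson (2011) as dependent over a known number of lags. Chiang, Hansen, and Sasaki (2022), henceforth CHS, remove the truncation and impose no parametric form on the serial dependence. Their theory does require the mixing coefficients to decay polynomially, with an exponent above two. Later work develops fixed-$b$ approximations (Chen and Vogelsang, 2024), subsampling (Miao, 2026), and inference in degenerate and spatially dependent cases (Hounyo and Lin, 2026). To our knowledge, all of it restricts the strength of the serial dependence. The uniformity results of Menzel (2021), Davezies, D'Haultf\oe uille, and Guyonvarch (2025), and Hounyo, Lin, Song, and Wang (2026) concern independent time effects.

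This paper asks when the restriction can be dropped. Ergodicity makes the usual estimators consistent, so an interval of fixed width around one of them is asymptotically valid. The question is whether a valid interval can shrink, and how fast.

The answer turns on one property. Call a parameter \emph{invariant} if it does not move when the probabilities of the macroeconomic states are slightly changed in any way that the model permits. We obtain three main results.

First, invariance is necessary, for any parameter in any model of this form. Fix a one-period law at which it fails, and any interval that is valid and shrinks under finitely dependent time effects. Then there are $\beta$-mixing time effects with that same one-period law under which the interval fails. For an interval that collapses to the true value under finite dependence, coverage tends to zero along a subsequence. This applies to pooled least squares whenever the time component of the CHS variance is positive definite, whatever the kernel, bandwidth, or bootstrap.

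Second, invariance is sufficient, and yields the rate $N^{-1/2}$, when the model is semialgebraic in finitely many means with finite fourth moments. We construct one interval that is valid at every law in the model, for all ergodic time effects and all relative rates of $N$ and $T$. At invariant laws it is a normal interval clustered by firm. Thus there is no intermediate case. For least squares with a non-degenerate firm effect, the ordinary firm-clustered interval already suffices; with two-way fixed effects we also need $N/T^2\to0$.

Third, overidentifying restrictions can create invariance where least squares lacks it. Under rank conditions, a simple GMM estimator exploits this without knowledge of the number, loadings, or persistence of the macroeconomic factors. It uses a two-way clustered weight matrix in which $T$ is replaced by $\sqrt N$.

The second result rests on the following observation. The frequencies of the macroeconomic states are learned at an arbitrarily slow rate. The affine space spanned by the cross-sectional moments, however, is learned at the rate $N^{-1/2}$ once enough distinct states have occurred. An invariant parameter is one of finitely many piecewise smooth functions of that space. The slowly converging estimator is needed only to choose among them.

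Several ideas have precedents. Andrews (2005) characterizes consistency of least squares in a single cross section with common shocks, and for the full pooled coefficient vector our condition is essentially his. Bahadur and Savage (1956), P\"otscher (2002), and Preinerstorfer and P\"otscher (2016) prove failures of uniform inference, whereas our failure occurs at one fixed process. Its proof adapts the multiscale counterexamples of ergodic theory (Krengel, 1978; Ornstein and Weiss, 1990; Adams and Nobel, 1998). Doukhan, Massart, and Rio (1994) give related counterexamples to the central limit theorem. Removing aggregate shocks by combining moments, units, or periods is familiar from Kapetanios, Pesaran, and Yamagata (2011), Ahn, Lee, and Schmidt (2013), Arkhangelsky and Korovkin (2019), and Arkhangelsky et al.\ (2021). Invariance across environments is used by Peters, B\"uhlmann, and Meinshausen (2016). Our contribution is the matching necessary and sufficient condition, together with one procedure that attains it.

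Section \ref{sec:overview} describes the setting and the practical estimator. Section \ref{sec:theory} states the main results. Section \ref{sec:beyond} treats nonlinear and conditional moment restrictions, and Section \ref{sec:summary} discusses limitations. Proofs and technical lemmas are in the appendix.

\section{Two-Way Dependence with Unrestricted Time Effects}\label{sec:overview}

\subsection{Setting}

The following assumption is maintained throughout.

\begin{assumption}\label{a:panel}
$D_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it})$ for a measurable $f$, where the latent variables take values in standard Borel spaces. The families $\{\alpha_i\}$, $\{\gamma_t\}$, and $\{\varepsilon_{it}\}$ are independent of one another. The $\alpha_i$ are i.i.d., and so are the $\varepsilon_{it}$.
\end{assumption}

A \emph{law} $P$ consists of $f$, the distributions of $\alpha_i$ and $\varepsilon_{it}$, and the marginal distribution $\pi$ of $\gamma_t$. A \emph{dynamics} for $P$ is a strictly stationary distribution for $\{\gamma_t\}$ with marginal $\pi$. It is \emph{finitely dependent} if it is $M$-dependent for some $M<\infty$. We write $\beta_\gamma(\ell)$ for its $\beta$-mixing coefficients. A model is a set $\cP$ of laws with a real parameter $\theta(P)$.

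Sample sizes $(N,T)=(N_n,T_n)$ both diverge unless stated otherwise. Fix $\delta\in(0,1/2)$, and let $z$ be the $1-\delta/2$ standard normal quantile. A confidence set $C_n$ is \emph{valid} on $\cP$ if
\[
\liminf_{n\to\infty}\Pr(\theta(P)\in C_n)\ge1-\delta
\]
for every $P\in\cP$ and every ergodic dynamics for $P$. It \emph{shrinks} under a given dynamics if its diameter tends to zero in probability. We write $\ET$ for the average over $t=1,\dots,T$, and $|\cdot|$ for a Euclidean or Hilbert norm.

\subsection{Reweighting the Time Effects}\label{sec:invariance}

Let $e$ be a function of the macroeconomic state with $\int e\,d\pi=0$ and $\|e\|_\infty<1$. The \emph{reweighting} $P_e$ is the law obtained from $P$ by replacing $\pi$ with $(1+e)\pi$. Firms behave as before in each state, and only the frequencies of the states change.

\begin{definition}
The parameter is \emph{invariant} at $P$ if, for some $\eta>0$, $\theta(P_e)=\theta(P)$ whenever $\|e\|_\infty\le\eta$ and $P_e\in\cP$. It \emph{responds linearly} at $P$ if, for some $c>0$ and every small $\tau>0$, there is $P_e\in\cP$ with $\|e\|_\infty\le\tau$ and $|\theta(P_e)-\theta(P)|\ge c\tau$.
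\end{definition}

The requirement $P_e\in\cP$ matters. Consider a regression on a firm characteristic,
\begin{equation}\label{eq:example}
Y_{it}=\beta_0+\beta_1X_i+U_{it},\qquad U_{it}=F_{0t}+\lambda_iF_{1t}+\zeta_{it}.
\end{equation}
Here $(X_i,\lambda_i)$ is part of $\alpha_i$, $\gamma_t=(F_{0t},F_{1t})$ has mean zero and a nonsingular variance, and $E[\zeta_{it}\mid X_i,\gamma_t]=0$. Suppose that $cov(X_i,\lambda_i)\ne0$. If $\beta_1$ is defined only as a projection coefficient, changing the mean of $F_{1t}$ changes it, so it is not invariant.

Now let the model also state that $E[X_i^2U_{it}]=0$, and suppose that the linear projection of $\lambda_i$ on $(1,X_i,X_i^2)$ has a nonzero quadratic term. A reweighting that moves the mean of $F_{1t}$ then makes the fitted regression curved, and so leaves the model. The slope is now invariant.

\subsection{Estimation and Variance Estimation}\label{sec:guide}

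Let $Y_{it}=X_{it}'\beta+U_{it}$ and $E[Z_{it}U_{it}]=0$, with $k$ regressors and $p\ge k$ instruments. The target is $\theta=r'\beta$ for some $r\ne0$. Define
\[
\hat g_t(\beta)=\frac1N\sum_{i=1}^NZ_{it}(Y_{it}-X_{it}'\beta),\qquad \hat g(\beta)=\ET\,\hat g_t(\beta),\qquad \hat G=\frac1N\sum_{i=1}^N\ET Z_{it}X_{it}'.
\]
Let $\tilde\beta$ minimize $|\hat g(\beta)|$, and put $\hat a_i=\ET Z_{it}(Y_{it}-X_{it}'\tilde\beta)$. The firm and period covariance matrices are
\[
\hat\Sigma_a=\frac1N\sum_{i=1}^N\hat a_i\hat a_i',\qquad
\hat\Gamma(\beta)=\ET\,(\hat g_t(\beta)-\hat g(\beta))(\hat g_t(\beta)-\hat g(\beta))'.
\]
Apart from a double-counting correction, conventional two-way clustering uses $\hat\Sigma_a/N+\hat\Gamma/T$. We instead set
\begin{equation}\label{eq:cue}
\hat\Omega(\beta)=\frac{\hat\Sigma_a}{N}+\frac{\hat\Gamma(\beta)}{\sqrt N},\qquad
\hat\beta\in\arg\min_{\beta\in\mathcal B}\hat g(\beta)'\hat\Omega(\beta)^{-1}\hat g(\beta),\qquad
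\hat s^2=r'\big(\hat G'\hat\Omega(\hat\beta)^{-1}\hat G\big)^{-1}r,
\end{equation}
where $\mathcal B$ is a compact parameter set. This is a continuously updated estimator (Hansen, Heaton, and Yaron, 1996). The enlarged time component steers it toward combinations of instruments that carry no time effect. It uses neither autocovariances nor the order of the periods. Theorem \ref{thm:iv} gives conditions under which $r'\hat\beta\pm z\hat s$ has correct coverage.

\section{Econometric Theory}\label{sec:theory}

We first show that invariance is necessary. We then prove converses for least squares, for general models in finitely many means, and for the estimator \eqref{eq:cue}.

\subsection{Necessity of Invariance}

Write $err(C,\theta)=\sup_{c\in C}|c-\theta|$.

\begin{theorem}\label{thm:impossible}
Let $\cP$ and $\theta$ be arbitrary, let $P\in\cP$ and $\eta>0$, and let $C_n$ be any confidence set, possibly randomized. Below, $P_e$ ranges over the reweightings in $\cP$ with $\|e\|_\infty\le\eta$.

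(a) Suppose that $\theta$ is not invariant at $P$. Suppose also that, under every finitely dependent dynamics for every $P_e$, the set $C_n$ shrinks and has asymptotic coverage at least $1-\delta$. Then there is a $\beta$-mixing dynamics for $P$ itself under which
\[
\liminf_{n\to\infty}\Pr(\theta(P)\in C_n)\le\delta.
\]
If $err(C_n,\theta(P_e))\pto0$ under those finitely dependent dynamics, the bound $\delta$ can be replaced by zero.

(b) Suppose that $\theta$ responds linearly at $P$, and let $a>0$. Suppose that, for each fixed $M$, $err(C_n,\theta(P_e))=o_p(T^{-a/(1+a)})$ uniformly over $P_e$ and its $M$-dependent dynamics. Then there is a dynamics for $P$ with $\beta_\gamma(\ell)=O(\ell^{-a})$ under which $\liminf_n\Pr(\theta(P)\in C_n)=0$.

In both parts, $\sup_{\ell\ge1}\beta_\gamma(\ell)$ can be made as small as desired.
\end{theorem}

Appendix \ref{app:impossible} contains the proof. The process that defeats $C_n$ does not change with the sample size, and it has exactly the prescribed one-period law. No growth rate of $N$ prevents the failure.

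Part (b) is a quantitative version. For $a<1$ it covers every interval whose error is uniformly $O_p(T^{-1/2})$ under $M$-dependence. Hence, when the parameter responds linearly, no method with that accuracy can lower the mixing exponent of CHS below one.

\subsection{Least Squares with and without Fixed Effects}

Let $W_{it}=(Y_{it},X_{it}')'$. For pooled least squares, set $\tilde W_{it}=\ddot W_{it}=W_{it}$. For two-way fixed effects, let $\ddot W_{it}$ be the two-way within transformation of the sample, and set
\[
\tilde W_{it}=W_{it}-E[W_{it}\mid\alpha_i]-E[W_{it}\mid\gamma_t]+E[W_{it}].
\]
Let $Q=E[\tilde W_{it}\tilde W_{it}']$, $\beta=Q_{XX}^{-1}Q_{XY}$, and $\theta=r'\beta$. The influence function is $\psi_{it}=r'Q_{XX}^{-1}\tilde X_{it}(\tilde Y_{it}-\tilde X_{it}'\beta)$. In this subsection $\hat\beta$ is the least squares coefficient of $\ddot Y_{it}$ on $\ddot X_{it}$, and $\hat Q$ is the sample second moment matrix of $\ddot W_{it}$. The firm-clustered variance estimator is $\hat\sigma^2/N$, where
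\[
\hat\sigma^2=\frac1N\sum_{i=1}^N\Big(r'\hat Q_{XX}^{-1}\,\ET\ddot X_{it}(\ddot Y_{it}-\ddot X_{it}'\hat\beta)\Big)^2 .
\]

\begin{assumption}\label{a:ls}
$\cP$ consists of all laws with $E|W_{it}|^4<\infty$ and $Q_{XX}>0$. For two-way fixed effects, $N/T^2\to0$.
\end{assumption}

\begin{theorem}\label{thm:ls}
Let Assumption \ref{a:ls} hold, and put $\sigma^2=var(E[\psi_{it}\mid\alpha_i])$.

(a) If $\theta$ is invariant at $P$, then under every ergodic dynamics $\sqrt N(r'\hat\beta-\theta)\dto N(0,\sigma^2)$ and $\hat\sigma^2\pto\sigma^2$.

(b) If $E[\psi_{it}\mid\gamma_t]$ is not almost surely zero, then $\theta$ responds linearly at $P$.
\end{theorem}

Appendix \ref{app:ls} contains the proof. Suppose that $\sigma^2>0$, and consider intervals that cover and shrink under all finitely dependent time effects. Theorems \ref{thm:impossible} and \ref{thm:ls} show that if any of them covers at $P$ under all $\beta$-mixing dynamics, then the one-way interval $r'\hat\beta\pm z\hat\sigma/\sqrt N$ has exact asymptotic coverage at $P$ under all ergodic dynamics. Time clusters and autocovariance corrections therefore add no robustness of this kind. Their benefit depends on further assumptions about the dynamics.

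Part (b) applies to pooled regression whenever the long-run variance $\Sigma_b$ of CHS is positive definite. It also applies to the interactive-effects example in their Section 4.1, given fourth moments. They use that example to show that two-way fixed effects do not remove the need for two-way clustering. Without a mixing rate, no standard error suffices there for the projection coefficient.

\subsection{Models Defined by Finitely Many Means}\label{sec:general}

A set is \emph{semialgebraic} if it is described by finitely many polynomial equalities and inequalities. A function is semialgebraic if its graph is.

\begin{assumption}\label{a:semi}
The measurable function $m$ takes values in $\R^q$, the set $\cM\subset\R^q$ is locally closed and semialgebraic, and $\Psi:\cM\to\R$ is continuous and semialgebraic. The model $\cP$ consists of all laws with $E|m(D_{it})|^4<\infty$ and $x:=E[m(D_{it})]\in\cM$. The parameter is $\theta=\Psi(x)$.
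\end{assumption}

For linear instrumental variables, $m=(ZY,ZX')$ and $\cM$ is the set of pairs $(y,G)$ with $G$ of full column rank and $y$ in its range. The assumption also permits inequality restrictions, singular points of $\cM$, and nondifferentiable $\Psi$.

Let $v_{it}=(1,m(D_{it})')'$, $v_t=E[v_{it}\mid\gamma_t]$, and $\hat v_t=N^{-1}\sum_iv_{it}$. Let $\Pi$ be the orthogonal projection on the range of $E[v_tv_t']$, and let $d$ be its rank. For $y\in\R^q$ write $[y]=(1,y')'$. For a symmetric matrix $B$, define $\cA(B)=\{y:B[y]=[y]\}$ and
\[
\Theta(B)=\{c:\ \Psi\equiv c\text{ on some nonempty relatively open subset of }\cM\cap\cA(B)\}.
\]
Thus $\cA(\Pi)$ is the affine space spanned by the cross-sectional means, and an invariant $\theta$ belongs to $\Theta(\Pi)$. Lemma \ref{lem:strata} partitions the symmetric matrices into finitely many manifolds, called strata. On each stratum, $\Theta(B)$ consists of finitely many smooth branches $c_1(B)<\dots<c_s(B)$. This partition depends only on $(\cM,\Psi)$. The interval is built in three steps.

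\medskip\noindent\emph{Step 1: estimate the span.} Let $\hat\Pi$ project on the eigenvectors of $\hat M=\ET\hat v_t\hat v_t'$ whose eigenvalues exceed $N^{-1/3}$. Put $\hat M^\dagger=(\hat M+I-\hat\Pi)^{-1}\hat\Pi$.

\medskip\noindent\emph{Step 2: compute the candidates.} Among the strata within distance $N^{-1/3}$ of $\hat\Pi$, select one of smallest dimension. Let $F_j$ be its branch $c_j$ composed with the nearest-point projection on the stratum. Set $\hat\theta_j=F_j(\hat\Pi)$ and
\[
\hat L_i=(I-\hat\Pi)\,\ET[(v_{it}-\hat v_t)\hat v_t']\,\hat M^\dagger,\qquad
\hat\sigma_j^2=\frac1N\sum_{i=1}^N\big(DF_j(\hat\Pi)[\hat L_i+\hat L_i']\big)^2 .
\]
The $j$th candidate interval is $I_j=\hat\theta_j\pm z\max\{\hat\sigma_j,N^{-1/10}\}/\sqrt N$.

\medskip\noindent\emph{Step 3: select and check.} Let $\hat x$ be the sample mean of $m$. Take $\tilde x\in\cM$ with $|\tilde x-\hat x|\le dist(\hat x,\cM)+1/N$, and put $\tilde\theta=\Psi(\tilde x)$. Let $(\hat\theta,\hat\sigma,I)$ be the candidate whose center is nearest to $\tilde\theta$, and put $w=|\tilde\theta-\hat\theta|$. Check whether some $y\in\cM$ satisfies
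\begin{equation}\label{eq:flag}
|y-\hat x|\le w,\qquad |(I-\hat\Pi)[y]|\le N^{-1/3},\qquad |\Psi(y)-\hat\theta|\ge1/\log N,
\end{equation}
where $I-\hat\Pi$ is the complementary projection. If none does, report the selected interval as $C_n$. Otherwise report its union with $[\tilde\theta-w,\tilde\theta+w]$. If there are no candidates, or a quantity above is undefined, report $[\tilde\theta-1,\tilde\theta+1]$. All choices can be made semialgebraically, and hence measurably.

\begin{theorem}\label{thm:general}
Let Assumption \ref{a:semi} hold, with no restriction on $N/T$.

(a) $C_n$ is valid on $\cP$.

(b) Suppose that $\theta$ is invariant at $P$. Under every ergodic dynamics, $C_n$ equals the selected candidate interval with probability approaching one, and
\[
\sqrt N(\hat\theta-\theta)\dto N(0,\sigma^2),\qquad\hat\sigma\pto\sigma,
\]
where $\sigma$ depends on $P$ but not on the dynamics. The length of $C_n$ is $O_p(N^{-1/2})$, and its coverage tends to $1-\delta$ if $\sigma>0$.

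(c) Suppose that $\theta$ is invariant at $P$, and fix $K<\infty$. Consider deterministic paths $\gamma_1,\dots,\gamma_T$, of any length, such that
\begin{equation}\label{eq:path}
\Pi v_t=v_t\text{ for all }t,\qquad\lambda_d(\ET v_tv_t')\ge1/K,\qquad\ET E[|v_{it}|^4\mid\gamma_t]\le K,
\end{equation}
where $\lambda_d$ is the $d$th largest eigenvalue. As $N\to\infty$, uniformly over these paths, $\Pr(\theta\in\bigcup_jI_j)\ge1-\delta-o(1)$, and the total length of the $I_j$ is $O_p(N^{-1/2})$.
\end{theorem}

Appendix \ref{app:general} contains the proof. The researcher need not know whether invariance holds, since it affects the length of $C_n$ but not its validity. Part (c) needs neither stationarity nor a growing $T$. It requires that the observed states span the same space as the population of states.

\begin{corollary}\label{cor}
Under Assumption \ref{a:semi}, the following are equivalent for each $P\in\cP$.
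\begin{enumerate}
\item[(i)] $\theta$ is invariant at $P$.
\item[(ii)] Some confidence set valid on $\cP$ shrinks under all finitely dependent dynamics for all sufficiently small reweightings of $P$ in $\cP$.
\item[(iii)] The valid interval $C_n$ has length $O_p(N^{-1/2})$ under all ergodic dynamics for all sufficiently small reweightings of $P$ in $\cP$.
\end{enumerate}
\end{corollary}

Indeed, invariance at $P$ implies invariance at its small reweightings, so Theorem \ref{thm:general} gives (i)$\Rightarrow$(iii). Clearly (iii)$\Rightarrow$(ii). Theorem \ref{thm:impossible}(a) gives (ii)$\Rightarrow$(i), because $\delta<1-\delta$.

\subsection{Linear Instrumental Variables}

The strata can be avoided in regular cases. Return to Section \ref{sec:guide}, and let
\[
a_i=E[Z_{it}U_{it}\mid\alpha_i],\quad b_t=E[Z_{it}U_{it}\mid\gamma_t],\quad G_t=E[Z_{it}X_{it}'\mid\gamma_t],\quad G=E[G_t].
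\]
Put $\Sigma_a=var(a_i)$, and let $S$ be the range of $\Gamma=var(b_t)$. Call $h\in\R^p$ a \emph{hedge} if $h\perp S$ and $G'h=r$. The instrument $h'Z_{it}$ then identifies $\theta$, and its score has no time effect.

\begin{assumption}\label{a:iv}
$\cP$ consists of all laws with $E|Z_{it}W_{it}'|^4<\infty$, $G$ of full column rank, and $E[Z_{it}U_{it}]=0$ for some $\beta$. At the law $P$: (i) whenever $G\nu\in S$, also $G_t\nu\in S$ almost surely; (ii) $\Sigma_a>0$, and $\beta$ is interior to $\mathcal B$.
\end{assumption}

Condition (i) holds if $G_t$ is constant, as in \eqref{eq:example}. It also holds if $S$ meets the range of $G$ only at zero, in which case every coefficient has a hedge. This is the generic position of the two subspaces when $\dim S\le p-k$, that is, when there are at least as many overidentifying restrictions as factors in the score.

\begin{theorem}\label{thm:iv}
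Let Assumption \ref{a:iv} hold, with no restriction on $N/T$.

(a) If a hedge exists, $\theta$ is invariant at $P$. Otherwise $\theta$ responds linearly at $P$.

(b) If a hedge exists, then under every ergodic dynamics the estimator \eqref{eq:cue} satisfies
\[
\frac{r'\hat\beta-\theta}{\hat s}\dto N(0,1),\qquad N\hat s^2\pto\min\{h'\Sigma_ah:\ h\text{ is a hedge}\}.
\]
\end{theorem}

Appendix \ref{app:iv} contains the proof. The estimator does as well as the best hedge, although $S$ is unknown. Other coefficients, such as the intercept in \eqref{eq:example}, need not have hedges, and their slow convergence does not affect inference on $\theta$.

\section{Nonlinear and Conditional Moment Restrictions}\label{sec:beyond}

\subsection{Nonlinear Moments}

Logit and Poisson regressions are not defined by finitely many means. Invariance still decides whether a valid set can shrink.

\begin{assumption}\label{a:gmm}
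$g(D,\beta)\in\R^p$ is continuously differentiable in $\beta$ on a compact convex set $\mathcal B$. The model $\cP$ consists of all laws for which $E\sup_{\mathcal B}(|g|^2+|\partial_\beta g|)<\infty$ and $E[g(D_{it},\cdot)]$ has a unique zero $\beta$, with a Jacobian of full column rank. The parameter is $\theta=r'\beta$.
\end{assumption}

Let $\hat g_t(\cdot)=N^{-1}\sum_ig(D_{it},\cdot)$. For a fixed $\kappa\in(0,1)$, define
\[
\hat\Xi(\beta^*)=\max_{|u|=1}\ET\big[u'\hat g_t(\beta^*)-\kappa|u'\hat g_t(\beta^*)|\big],\qquad
C_n(\kappa)=\{r'\beta^*:\beta^*\in\mathcal B,\ \hat\Xi(\beta^*)\le N^{-1/3}\}.
\]

\begin{theorem}\label{thm:gmm}
Under Assumption \ref{a:gmm}, $C_n(\kappa)$ is valid on $\cP$ for every $\kappa\in(0,1)$. If $\theta$ is invariant at $P$, there is $\kappa_P>0$ such that $C_n(\kappa)$ shrinks under every ergodic dynamics for $P$ whenever $\kappa\le\kappa_P$.
\end{theorem}

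Appendix \ref{app:gmm} contains the proof. Theorem \ref{thm:impossible} supplies the converse. No rate is claimed here.

\subsection{Conditional Moments}

Suppose that $Y_{it}=X_{it}'\beta+U_{it}$, $E|W_{it}|^2<\infty$, and $E[U_{it}\mid Z_{it}]=0$. Let $\phi(Z_{it})$ be a bounded instrument with values in a separable Hilbert space. Define $b_t$, $G$, $\hat G$, $\hat g$, and $\tilde\beta$ as before, with $\phi(Z_{it})$ in place of $Z_{it}$. Let $S$ be the smallest closed subspace that contains $b_t$ almost surely, and put $\hat J=|\hat g(\tilde\beta)|+N^{-1/2}$.

\begin{theorem}\label{thm:conditional}
Consider the laws in this model for which $G\nu\in S$ only if $\nu=0$.

(a) Under every such law and every ergodic dynamics,
\[
\Pr\big(|\tilde\beta-\beta|\le\hat J\log(2+1/\hat J)\big)\to1,\qquad\hat J\le|\ET b_t|+O_p(N^{-1/2})\pto0 .
\]

(b) There is an instrument $\phi$ with the following property. For every sequence $\rho_n\downarrow0$ and every estimator $\check\beta$, there is such a law, with bounded data, and a $\beta$-mixing dynamics under which $\check\beta-\beta$ is not $O_p(\rho_n)$.
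\end{theorem}

Appendix \ref{app:conditional} contains the proof. The overidentification residual bounds the estimation error, so the confidence set follows the realized error in the ergodic average. A related reading of the $J$-statistic appears in Andrews, Chen, and Tecchio (2025). Part (b) shows that the finite number of means in Corollary \ref{cor} cannot be dispensed with.

\section{Summary and Discussions}\label{sec:summary}

A mixing rate in two-way clustering is a substantive assumption. When the parameter depends on the frequencies of the macroeconomic states, no valid shrinking interval is available from ergodicity or $\beta$-mixing alone. When it does not, a semialgebraic model in finitely many means permits inference at the rate $N^{-1/2}$, with clustering by firm only. Overidentifying restrictions can move a problem from the first case to the second.

The results have limits. Invariance is restrictive, and where it fails the CHS standard errors remain appropriate for a researcher who accepts their mixing condition. Our positive results are pointwise in $P$, so their accuracy may be poor when a macroeconomic factor is weak or has barely moved in the sample. The interval of Theorem \ref{thm:general} establishes what is attainable, but its strata may be costly to compute. We report no simulations.

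Two questions remain. We have not characterized the shortest attainable constant in the $N^{-1/2}$ rate. For conditional moment restrictions, we have a necessary condition and a sufficient condition, but no exact characterization.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:impossible}}\label{app:impossible}

\begin{proof}
Set $a=0$ in part (a), and let $\rho_n=T_n^{-a/(1+a)}$ in both parts. Fix $j_0\ge1$ with $4^{-j_0}\le\eta$. In part (b), take $j_0$ so large that the linear response is available for all $\tau\le4^{-j_0}$. Indices $j$ and $J$ start at $j_0$.

We will choose $n_j$, with $n_j$ and $T_{n_j}$ increasing, and reweightings $P_{e_j}\in\cP$ with $\|e_j\|_\infty\le4^{-j}\rho_{n_j}/2$. Given these, put
\[
\omega_j=2^{-j}\rho_{n_j},\qquad\ell_j=\lceil T_{n_j}^{1/(1+a)}\rceil,
\]
and take the regime indicators $R_{jt}$ of Lemma \ref{lem:regimes}. Define
\[
\varphi_t=1+\sum_j\Big(1-\frac{R_{jt}}{\omega_j}\Big)(e_j-e_{j+1}),\qquad
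\varphi_t^J=1+e_J+\sum_{j<J}\Big(1-\frac{R_{jt}}{\omega_j}\Big)(e_j-e_{j+1}).
\]
The $j$th summand is bounded by $4^{-j}\rho_{n_j}/\omega_j=2^{-j}$ and has $\pi$-integral zero. Hence both functions are probability densities with respect to $\pi$.

Given the indicators, draw the $\gamma_t$ independently with densities $\varphi_t$, and call the resulting dynamics $\mathbb D$. Define $\mathbb D_J$ in the same way from $\varphi_t^J$. Since $E[R_{jt}]=\omega_j$, $\mathbb D$ has marginal $\pi$, and $\mathbb D_J$ has marginal $(1+e_J)\pi$. Moreover, $\mathbb D_J$ is finitely dependent, with a range determined by $(\ell_j)_{j<J}$. It depends only on $(n_j,e_j)_{j<J}$ and $e_J$.

We now make the choices inductively. In part (a), failure of invariance gives $e_J$ of the required size with $\theta(P_{e_J})\ne\theta(P)$. Under $\mathbb D_J$,
\[
\Pr(\theta(P)\in C_n)\le\Pr(\theta(P_{e_J})\notin C_n)+\Pr\big(diam(C_n)\ge|\theta(P_{e_J})-\theta(P)|\big).
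\]
The upper limit of the left side is thus at most $\delta^*=\delta$. Under the stronger hypothesis on $err$, it is at most $\delta^*=0$. Choose $n_J$ so large that
\begin{equation}\label{eq:frozen}
\Pr\nolimits_{\mathbb D_J}(\theta(P)\in C_{n_J})\le\delta^*+1/J .
\end{equation}
In part (b), for each candidate $n$ with $T_n$ above the earlier choices, take the reweighting supplied by the linear response at $\tau=4^{-J}\rho_n/2$. It moves the parameter by a fixed multiple of $\rho_n$ or more. The range of dependence of the corresponding $\mathbb D_J$ does not depend on $n$. The uniformity hypothesis therefore gives \eqref{eq:frozen} with $\delta^*=0$ for a large $n=n_J$.

Write $\gamma_t=\chi(R_t,\upsilon_t)$ for a measurable $\chi$ and i.i.d.\ uniform variables $\upsilon_t$. Setting $R_{jt}=0$ for all $j\ge J$ turns $\varphi_t$ into $\varphi_t^J$, by telescoping. This couples $\mathbb D$ and $\mathbb D_J$. By Lemma \ref{lem:regimes}, the two samples of size $(N_{n_J},T_{n_J})$ differ with probability at most
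\[
\sum_{j\ge J}(2+T_{n_j}/\ell_j)\omega_j\le3\sum_{j\ge J}2^{-j}.
\]
Together with \eqref{eq:frozen}, this gives $\liminf_n\Pr_{\mathbb D}(\theta(P)\in C_n)\le\delta^*$.

Finally, Lemma \ref{lem:regimes} gives $\beta_\gamma(\ell)\le2\sum_{j:\ell_j>\ell}\omega_j$. This tends to zero and never exceeds $2^{2-j_0}$. Since $\rho_{n_j}\le2^a\ell_j^{-a}$, it is also at most $2^{1+a}\ell^{-a}$.
\end{proof}

\section{Proof of Theorem \ref{thm:ls}}\label{app:ls}

\begin{proof}
We treat two-way fixed effects. For pooled least squares, take $V_{it}=W_{it}$ and delete the second coordinate of $\mu$ and all demeaning terms. The $O_p(1/T)$ term below is then absent.

Let $V_{it}=W_{it}-E[W_{it}\mid\gamma_t]$ and
\[
\mu(\gamma)=\big(E[V_{it}V_{it}'\mid\gamma_t=\gamma],\ E[V_{it}\mid\alpha_i=\cdot\,,\gamma_t=\gamma]\big).
\]
The second coordinate lies in the separable Hilbert space of square integrable functions of $\alpha_i$. Reweighting does not change the function $\mu$. For $y=(y_1,y_2)$, put $\mathcal Q(y)=y_1-E[y_2(\alpha_i)y_2(\alpha_i)']$. With $x=E[\mu]$, the matrix $Q$ under $P_e$ is $\mathcal Q(x+E[e\mu])$. Write $\Psi(Q)=r'Q_{XX}^{-1}Q_{XY}$, so that
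\[
D\Psi(Q)[\Omega]=r'Q_{XX}^{-1}(\Omega_{XY}-\Omega_{XX}\beta).
\]

For (b), all small reweightings lie in $\cP$. The derivative of $\mathcal Q(x+\tau E[e\mu])$ at $\tau=0$ is $E[e(\gamma_t)\tilde W_{it}\tilde W_{it}']$. Hence the derivative of $\theta(P_{\tau e})$ is $E[e(\gamma_t)\psi_{it}]$. Since $E[\psi_{it}]=0$ and $E[\psi_{it}\mid\gamma_t]\ne0$, this is nonzero for some bounded mean-zero $e$.

For (a), consider the continuous polynomial
\[
\Phi(y)=r'\,adj(\mathcal Q(y)_{XX})\,\mathcal Q(y)_{XY}-\theta\det\mathcal Q(y)_{XX}.
\]
For each bounded mean-zero $e$, invariance makes the polynomial $\tau\mapsto\Phi(x+\tau E[e\mu])$ vanish near zero, and so everywhere. By continuity and Lemma \ref{lem:span}, $\Phi(x_T)=0$ almost surely, where $x_T=\ET\mu(\gamma_t)$. By the ergodic theorem $x_T\to x$. Hence, almost surely for large $T$,
\begin{equation}\label{eq:exact}
\Psi(\mathcal Q(x_T))=\theta .
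\end{equation}

Let $\Omega_{iT}=\ET V_{it}V_{it}'-(\ET V_{it})(\ET V_{it})'$. The $V_{it}$ are independent over $t$ given $\alpha_i$ and the path $\gamma$, so $E[\Omega_{iT}\mid\gamma]=\mathcal Q(x_T)+O_p(1/T)$. By Lemma \ref{lem:firm}(i), $\Omega_{iT}\to\Omega_i:=E[\tilde W_{it}\tilde W_{it}'\mid\alpha_i]$ in $L^2$.

Let $u_t=N^{-1}\sum_iV_{it}$, so that $\ET|u_t|^2=O_p(1/N)$ and $\ddot W_{it}=(V_{it}-\ET V_{it})-(u_t-\ET u_t)$. With $\hat\Omega_i=\ET\ddot W_{it}\ddot W_{it}'$, expanding the square and applying Cauchy--Schwarz give
\[
\hat Q=\frac1N\sum_i\Omega_{iT}+O_p(1/N),\qquad\frac1N\sum_i|\hat\Omega_i-\Omega_{iT}|^2=O_p(1/N).
\]
Lemma \ref{lem:firm}(ii) and $\sqrt N/T\to0$ now yield
\[
\sqrt N\big(\hat Q-\mathcal Q(x_T)\big)=\frac1{\sqrt N}\sum_i(\Omega_i-Q)+o_p(1).
\]
The function $\Psi$ is continuously differentiable near $Q$, and $D\Psi(Q)[\Omega_i-Q]=D\Psi(Q)[\Omega_i]=E[\psi_{it}\mid\alpha_i]$. The normal limit follows from \eqref{eq:exact} and the mean value theorem. Finally, $\hat\sigma^2=N^{-1}\sum_i(D\Psi(\hat Q)[\hat\Omega_i])^2\pto\sigma^2$, because $N^{-1}\sum_i|\hat\Omega_i-\Omega_i|^2\pto0$.
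\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
\emph{Step 1: geometry.} Let $\mu(\gamma_t)=E[m(D_{it})\mid\gamma_t]$, and let $S$ be the range of its variance. The kernel of $E[v_tv_t']$ is $\{(-u'x,u')':u\perp S\}$, so $\cA(\Pi)=x+S$. The mean of $m$ under $P_e$ is $x+E[e\mu]$. By Lemma \ref{lem:span}, the points $x+E[e\mu]$ with $\|e\|_\infty\le\eta$ form a neighborhood of $x$ in $x+S$, whose diameter tends to zero with $\eta$. Thus $\theta$ is invariant at $P$ if and only if $\Psi$ is constant on a neighborhood of $x$ in $\cM\cap\cA(\Pi)$. In particular, invariance implies $\theta\in\Theta(\Pi)$.

\emph{Step 2: the span.} Fix any $P\in\cP$ and a path satisfying \eqref{eq:path}. In Steps 2 and 3, probabilities are conditional on the path, and all bounds are uniform over such paths. Put
\[
M_T=\ET v_tv_t',\qquad u_t=\hat v_t-v_t,\qquad\Lambda_i=\ET(v_{it}-v_t)v_t' .
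\]
The $\Lambda_i$ are i.i.d.\ with mean zero, and Cauchy--Schwarz gives $E|\Lambda_i|^4\le16K^2$. Also $\ET|u_t|^2=O_p(1/N)$. With $\bar\Lambda=N^{-1}\sum_i\Lambda_i=\ET u_tv_t'$,
\[
\Delta:=\hat M-M_T=\bar\Lambda+\bar\Lambda'+O_p(1/N)=O_p(N^{-1/2}).
\]
The matrix $M_T$ has the same range as $\Pi$, and its nonzero eigenvalues are at least $1/K$. By Weyl's inequality, $\hat\Pi$ has rank $d$ with probability approaching one. Expanding the resolvent of $M_T+\Delta$ on the circle of radius $1/(2K)$ about zero gives
\[
\hat\Pi-\Pi=(I-\Pi)\Delta M_T^++M_T^+\Delta(I-\Pi)+O_p(|\Delta|^2),
\]
where $M_T^+$ is the Moore--Penrose inverse. Since $(I-\Pi)\bar\Lambda'=0$,
\begin{equation}\label{eq:proj}
\hat\Pi-\Pi=\frac1N\sum_i(L_i+L_i')+O_p(1/N),\qquad L_i=(I-\Pi)\Lambda_iM_T^+ .
\end{equation}
It follows that $\hat M^\dagger-M_T^+=O_p(N^{-1/2})$. Furthermore,
\[
\ET(v_{it}-\hat v_t)\hat v_t'-\Lambda_i=\ET(v_{it}-v_t)u_t'-\ET u_t\hat v_t' .
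\]
Cauchy--Schwarz therefore gives $N^{-1}\sum_i|\hat L_i-L_i|^2=O_p(1/N)$.

\emph{Step 3: the candidates.} Let $\mathcal S$ be the stratum containing $\Pi$. By Lemma \ref{lem:strata}, every other stratum either lies at a positive distance from $\Pi$ or has a larger dimension. Since $|\hat\Pi-\Pi|=O_p(N^{-1/2})$, $\mathcal S$ is selected with probability approaching one.

The nearest-point projection on an embedded $C^3$ manifold is well defined and $C^2$ near each of its points. Thus each $F_j$ is $C^2$ near $\Pi$, and \eqref{eq:proj} gives
\[
\hat\theta_j-c_j(\Pi)=\frac1N\sum_i\psi_i+O_p(1/N),\qquad\psi_i=DF_j(\Pi)[L_i+L_i'].
\]
The $\psi_i$ are i.i.d.\ with mean zero and bounded fourth moments. Let $\sigma_T^2$ be their variance. Chebyshev's inequality and Step 2 give $\hat\sigma_j^2-\sigma_T^2=O_p(N^{-1/2})$, so $|\hat\sigma_j-\sigma_T|=O_p(N^{-1/4})$.

If $\sigma_T\ge N^{-1/8}$, then $\hat\sigma_j/\sigma_T\pto1$, and the Berry--Esseen error for the standardized sum is $O(N^{-1/8})$. If $\sigma_T<N^{-1/8}$, then $\sqrt N(\hat\theta_j-c_j(\Pi))=o_p(N^{-1/10})$. In both cases
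\begin{equation}\label{eq:cover}
\Pr(c_j(\Pi)\in I_j)\ge1-\delta-o(1).
\end{equation}
With Step 1, this proves (c).

\emph{Step 4: validity.} Now take an ergodic dynamics. For some $K$ depending on $P$, \eqref{eq:path} holds almost surely for large $T$. Also $\hat x\pto x$, so $\tilde x\pto x$ and $\tilde\theta\pto\theta$. There are three cases.

If $\Theta(\Pi)$ is empty, then $C_n=[\tilde\theta-1,\tilde\theta+1]$ with probability approaching one, and its coverage tends to one.

If $\theta=c_j(\Pi)$ for some $j$, that candidate is selected with probability approaching one, because the branches are distinct. Then $C_n\supset I_j$, and \eqref{eq:cover} applies.

Otherwise, both $w$ and $|\theta-\hat\theta|$ converge in probability to $dist(\theta,\Theta(\Pi))>0$. Since $|(I-\hat\Pi)[x]|=O_p(N^{-1/2})$, the point $y=x$ satisfies \eqref{eq:flag} with probability approaching one. Then $C_n\supset[\tilde\theta-w,\tilde\theta+w]$, whose coverage tends to one. This proves (a).

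\emph{Step 5: length.} Suppose that $\theta$ is invariant at $P$. Intersect $\cM$ with a small closed ball about $x$ to obtain a compact semialgebraic set $\cM_0$. By Step 1, the ball can be chosen so that $\Psi(y)=\theta$ at every $y\in\cM_0$ with $(I-\Pi)[y]=0$. Fact (F3) in Appendix \ref{app:lemmas} gives $C,\nu>0$ such that
\[
|\Psi(y)-\theta|\le C|(I-\Pi)[y]|^\nu\qquad\text{for all }y\in\cM_0 .
\]
Here $w\pto0$. With probability approaching one, every $y\in\cM$ satisfying the first two conditions in \eqref{eq:flag} therefore lies in $\cM_0$ and has $|(I-\Pi)[y]|\le2N^{-1/3}$. For all such $y$,
\[
|\Psi(y)-\hat\theta|\le C(2N^{-1/3})^\nu+O_p(N^{-1/2})=o_p(1/\log N).
\]
So the third condition fails, and $C_n$ is the selected candidate.

By Lemma \ref{lem:firm}(i), $\Lambda_i\to E[(v_{it}-v_t)v_t'\mid\alpha_i]$ in $L^2$. Also $M_T^+\to(E[v_tv_t'])^+$ almost surely, since the ranges eventually agree. Hence $\sigma_T$ converges in probability to a constant $\sigma$ determined by $P$. Step 3 now gives (b).
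\end{proof}

\section{Proof of Theorem \ref{thm:iv}}\label{app:iv}

\begin{proof}
Let the columns of $H$ be an orthonormal basis of $S^\perp$. Put $A=H'G$ and $\cN=\{\nu:G\nu\in S\}$, the kernel of $A$. A hedge exists if and only if $r\perp\cN$. By Assumption \ref{a:iv}(i), $H'G_t$ vanishes on $\cN$ almost surely.

\emph{Part (a).} Suppose that $r\perp\cN$, and let $\beta+\Delta$ solve the moment conditions under $P_e$. Since $H'b_t=0$, we have $H'E[(1+e)G_t]\Delta=0$. This matrix vanishes on $\cN$ and, for small $e$, is injective on $\cN^\perp$. Hence $\Delta\in\cN$ and $r'\Delta=0$.

Otherwise, take $\nu\in\cN$ with $r'\nu\ne0$. Lemma \ref{lem:span} gives a linear map $s\mapsto e_s$ on $S$ with $E[e_sb_t]=s$. The vector $\beta+\tau\nu$ solves the moment conditions under $P_{e_s}$ if
\[
s-\tau E[e_sG_t\nu]=\tau G\nu .
\]
This is a linear equation within $S$. For small $\tau$ it has a solution $s=O(\tau)$, which gives the linear response.

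\emph{Part (b), consistency.} Let $u_t=\hat g_t(\beta)-b_t$ and $\hat G_t=N^{-1}\sum_iZ_{it}X_{it}'$. Lemma \ref{lem:firm} gives
\begin{equation}\label{eq:noise}
\ET\big(|u_t|^2+|\hat G_t-G_t|^2\big)=O_p(1/N),\qquad\sqrt N\,\ET u_t\dto N(0,\Sigma_a).
\end{equation}
It also gives $\tilde\beta\pto\beta$ and $\hat\Sigma_a\pto\Sigma_a$.

We use the representation of continuous updating by weights on the observations (Antoine, Bonnal, and Renault, 2007), with periods as observations. For $\xi\in\R^T$, write $\|\xi\|^2=\ET\xi_t^2$ and $\hat g_\xi(\cdot)=\ET(1+\xi_t)\hat g_t(\cdot)$, and define $\hat G_\xi$ likewise. Completing the square shows that $1/N$ times the criterion in \eqref{eq:cue} at $\beta^*$ equals
\begin{equation}\label{eq:profile}
\min_{\xi:\,\ET\xi_t=0}\Big\{N^{-1/2}\|\xi\|^2+\hat g_\xi(\beta^*)'\hat\Sigma_a^{-1}\hat g_\xi(\beta^*)\Big\}.
\end{equation}
Let $\bar b$ and $\Gamma_T$ be the sample mean and covariance matrix of the $b_t$. Almost surely $\Gamma_T\to\Gamma$, and $\Gamma_T$ eventually has range $S$. The weights $\xi_t^\circ=-\bar b'\Gamma_T^+(b_t-\bar b)$ then satisfy $\ET(1+\xi_t^\circ)b_t=0$ and $\|\xi^\circ\|\to0$. By \eqref{eq:noise}, the value of \eqref{eq:profile} at the true $\beta$ is $o_p(N^{-1/2})$.

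From now on, let $\xi$ be the minimizer at $\hat\beta$. Then $\|\xi\|\pto0$ and $\hat g_\xi(\hat\beta)\pto0$. Compactness of $\mathcal B$ gives $\hat g(\hat\beta)\pto0$, so $\Delta:=\hat\beta-\beta\pto0$. Consequently $\hat G_\xi\pto G$ and $\hat\Gamma(\hat\beta)\pto\Gamma$.

\emph{Part (b), expansion.} With $\lambda=\hat\Sigma_a^{-1}\hat g_\xi(\hat\beta)$, the first-order conditions are
\[
\hat G_\xi'\lambda=0,\qquad\xi_t=-\sqrt N\,(\hat g_t(\hat\beta)-\hat g(\hat\beta))'\lambda .
\]
Write $\lambda=\lambda_0+H\lambda_1$ with $\lambda_0\in S$, and $\Delta=\Delta_0+\Delta_1$ with $\Delta_0\in\cN$ and $\Delta_1\perp\cN$. Let $\varrho=N^{-1/2}+|\lambda_1|+|\Delta_1|$.

The second condition gives $\lambda'\hat\Gamma(\hat\beta)\lambda=\|\xi\|^2/N=o_p(1/N)$. Thus $\lambda'\Gamma\lambda=o_p(1/N+|\lambda|^2)$, and $\lambda_0=o_p(\varrho)$. The first condition then gives $A'\lambda_1=o_p(\varrho)$.

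Next, $\hat\Sigma_a\lambda=\hat g_\xi(\beta)-\hat G_\xi\Delta$. Since $H'b_t=0$ and $H'G_t\Delta_0=0$, \eqref{eq:noise} implies
\[
H'\hat g_\xi(\beta)=H'\ET u_t+o_p(N^{-1/2}),\qquad H'\hat G_\xi\Delta_0=o_p(N^{-1/2}).
\]
We obtain the system
\begin{equation}\label{eq:system}
H'\Sigma_aH\lambda_1+A\Delta_1=H'\ET u_t+o_p(\varrho),\qquad A'\lambda_1=o_p(\varrho).
\end{equation}
Its left side is injective in $(\lambda_1,\Delta_1)$, because $H'\Sigma_aH>0$ and $A$ is injective on $\cN^\perp$. Hence $\varrho=O_p(N^{-1/2})$.

Let $h_*=Hw_*$ be the hedge of smallest variance. Then $A'w_*=r$, and $H'\Sigma_aHw_*$ lies in the range of $A$. Multiplying the first equation in \eqref{eq:system} by $w_*'$ and using the second gives
\[
r'\Delta=r'\Delta_1=h_*'\ET u_t+o_p(N^{-1/2}).
\]
Thus $\sqrt N\,r'\Delta\dto N(0,h_*'\Sigma_ah_*)$, with a positive variance.

\emph{Part (b), standard error.} We have
\[
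N\hat s^2=\min\big\{h'\hat\Sigma_ah+\sqrt N\,h'\hat\Gamma(\hat\beta)h:\ \hat G'h=r\big\}.
\]
The matrix $H'\ET G_t$ converges to $A$ and eventually has kernel $\cN$. So there are $h_T\in S^\perp$ with $(\ET G_t)'h_T=r$ and $h_T\to h_*$. By \eqref{eq:noise}, an $O_p(N^{-1/2})$ correction of $h_T$ gives $h$ with $\hat G'h=r$. For this $h$, $\ET(h'\hat g_t(\hat\beta))^2=O_p(1/N)$, because $h_T'b_t=0$, $h_T'G_t\Delta_0=0$, and $\Delta_1=O_p(N^{-1/2})$. Hence $N\hat s^2\le h_*'\Sigma_ah_*+o_p(1)$.

This bound implies that the minimizer is $O_p(1)$ and satisfies $h'\Gamma h\pto0$ and $G'h\pto r$. Its distance from the set of hedges therefore tends to zero, which gives the reverse inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:gmm}}\label{app:gmm}

\begin{proof}
Let $g_t(\cdot)=E[g(D_{it},\cdot)\mid\gamma_t]$ and $b_t=g_t(\beta)$, and let $S$ be the range of $var(b_t)$. On the unit sphere of $S$, $\ET[u'b_t-\kappa|u'b_t|]$ converges uniformly to $-\kappa E|u'b_t|$, which is bounded above by a negative constant. The expression is positively homogeneous and depends only on the projection of $u$ on $S$. So it is eventually nonpositive for all $u$. Lemma \ref{lem:firm}(iii) gives $\hat\Xi(\beta)\le O_p(N^{-1/2})$, and coverage tends to one.

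The integrable bound on $\partial_\beta g$ makes $\hat\Xi$ Lipschitz with an $O_p(1)$ constant. Hence $\hat\Xi$ converges in probability, uniformly on $\mathcal B$, to the continuous function
\[
\Xi(\beta^*)=\max_{|u|=1}\big\{u'E[g_t(\beta^*)]-\kappa E|u'g_t(\beta^*)|\big\}.
\]
The set $\{E[\xi(\gamma_t)g_t(\beta^*)]:\|\xi\|_\infty\le\kappa\}$ is symmetric and convex, and it is compact by weak-$*$ compactness. Its support function is $\kappa E|u'g_t(\beta^*)|$. Thus $\Xi(\beta^*)\le0$ implies $E[(1+\xi)g_t(\beta^*)]=0$ for some such $\xi$. After normalizing $1+\xi$, the vector $\beta^*$ solves the moment conditions under a reweighting with $\|e\|_\infty\le2\kappa/(1-\kappa)$.

For small $\kappa$, all solutions under such a reweighting lie in a small convex neighborhood of $\beta$. There the Jacobian is uniformly close to a fixed matrix of full column rank. The solution is therefore unique, and $P_e\in\cP$. Invariance now gives $r'\beta^*=\theta$ whenever $\Xi(\beta^*)\le0$ and $\kappa$ is small. By compactness, $\Xi$ is bounded below by a positive constant on $\{|r'\beta^*-\theta|\ge c\}$ for each $c>0$. Hence $C_n(\kappa)$ shrinks.
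\end{proof}

\section{Proof of Theorem \ref{thm:conditional}}\label{app:conditional}

\begin{proof}
(a) By Lemma \ref{lem:firm}(iii), $\hat g(\beta)=\ET b_t+O_p(N^{-1/2})$. Since $|\hat g(\tilde\beta)|\le|\hat g(\beta)|$, the ergodic theorem gives the claim about $\hat J$. Let $\Pi^\perp$ project on $S^\perp$. Then
\[
\Pi^\perp\hat G(\tilde\beta-\beta)=\Pi^\perp\hat g(\beta)-\Pi^\perp\hat g(\tilde\beta)=O_p(\hat J).
\]
The operator $\Pi^\perp\hat G$ converges in probability to $\Pi^\perp G$, which is injective on $\R^k$. Hence $|\tilde\beta-\beta|/\hat J=O_p(1)$, while $\log(2+1/\hat J)\pto\infty$.

(b) Let $Z_{it}$ be i.i.d.\ uniform on $[0,1]$, and let $w_0=1,w_1,\dots$ be the Walsh basis. Take $\phi=(2^{-j}w_j)_{j\ge0}\in\ell^2$, and let $\iota_j$ be the coordinate vectors of $\ell^2$. Choose increasing $n_j$ with $j\rho_{n_j}\le16^{-j}$. Let $\gamma_t=(R_{jt})_{j\ge1}$ be given by Lemma \ref{lem:regimes}, with $\omega_j=2^{-j}$ and $\ell_j=T_{n_j}$. This process is $\beta$-mixing.

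For a sequence of signs $s=(s_j)$, set $X_{it}=1$ and
\[
Y_{it}=\alpha_i+\sum_{j\ge1}2^{-j}\big\{(R_{jt}-\omega_j)w_j(Z_{it})+s_j4^{-j}R_{jt}\big\},
\]
where $\alpha_i$ is uniform on $[-1,1]$. The conditional moment restriction holds with $\beta(s)=\sum_js_j16^{-j}$. Moreover, $G=\iota_0$ and
\[
b_t=\sum_{j\ge1}2^{-j}(R_{jt}-\omega_j)(2^{-j}\iota_j+s_j4^{-j}\iota_0).
\]
The vector $\iota_0-\sum_js_j2^{-j}\iota_j$ is orthogonal to $b_t$ but not to $G$. Hence $G\notin S$, as required.

With probability at least $1-3\cdot2^{-j}$, $R_{jt}=0$ for all $t\le T_{n_j}$. On this event, reversing $s_j$ leaves the $n_j$th sample unchanged and moves $\beta(s)$ by $2\cdot16^{-j}$. Averaging over independent uniform signs, the probability that $|\check\beta-\beta(s)|\ge j\rho_{n_j}$ in that sample is at least $(1-3\cdot2^{-j})/2$. By the reverse Fatou lemma, there is a fixed $s$ for which the upper limit of this probability is at least $1/2$.
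\end{proof}

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[Rare regimes]\label{lem:regimes}
Let $\omega_j\in(0,1/2]$ be summable, and let $\ell_j$ be positive integers. There is a stationary process $R_t=(R_{jt})_j$, with independent $\{0,1\}$-valued coordinate processes, such that:
\begin{enumerate}
\item[(i)] $E[R_{jt}]=\omega_j$, and $(R_{jt})_t$ is $\ell_j$-dependent;
\item[(ii)] $\Pr(R_{jt}=1\text{ for some }1\le t\le T)\le(2+T/\ell_j)\omega_j$;
\item[(iii)] if $\gamma_t=\chi(R_t,\upsilon_t)$ with $\upsilon_t$ i.i.d.\ and independent of $R$, then $\beta_\gamma(\ell)\le2\sum_{j:\ell_j>\ell}\omega_j$ for $\ell\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$, place independent Bernoulli arrivals on the integers, such that a block of $\ell_j$ dates contains an arrival with probability $\omega_j$. Let $R_{jt}$ indicate an arrival in $(t-\ell_j,t]$. This gives (i), and covering $(1-\ell_j,T]$ by blocks gives (ii).

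For (iii), replace all arrivals at dates $t\le0$ by an independent copy. The resulting $(\gamma_t^*)_{t\ge\ell}$ has the same distribution as $(\gamma_t)_{t\ge\ell}$ and is independent of $(\gamma_t)_{t\le0}$. The two futures agree unless, for some $j$ with $\ell_j>\ell$, one of the two copies has an arrival in $(\ell-\ell_j,0]$. The coupling inequality gives the bound.
\end{proof}

\begin{lemma}[Averages over firms]\label{lem:firm}
Take an ergodic dynamics, and let $\xi_{it}$ be a function of $(\alpha_i,\gamma_t,\varepsilon_{it})$ with values in a separable Hilbert space.
\begin{enumerate}
\item[(i)] If $\xi_{it}\in L^s$ with $1\le s<\infty$, then $\ET\xi_{it}\to E[\xi_{it}\mid\alpha_i]$ in $L^s$.
\item[(ii)] Let $\Omega_{iT}$ be the same function of $(\alpha_i,\varepsilon_{i1},\dots,\varepsilon_{iT},\gamma)$ for each $i$, and let $\Omega_{iT}\to\Omega_i=\Omega(\alpha_i)$ in $L^2$. Then $N^{-1}\sum_i|\Omega_{iT}-\Omega_i|^2\pto0$, and
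\[
N^{-1/2}\sum_i(\Omega_{iT}-E[\Omega_{iT}\mid\gamma])=N^{-1/2}\sum_i(\Omega_i-E[\Omega_i])+o_p(1).
\]
\item[(iii)] $E\big|N^{-1}\sum_i\xi_{it}-E[\xi_{it}\mid\gamma_t]\big|^2\le E|\xi_{it}|^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pair formed by an ergodic process and an independent i.i.d.\ process is ergodic. The invariant $\sigma$-field of $(\alpha_i,\gamma_t,\varepsilon_{it})_t$ is thus generated by $\alpha_i$, and (i) is the mean ergodic theorem. Given $\gamma$, the firms are i.i.d. This gives (iii). It also shows that the remainder in (ii) has mean square at most $E|\Omega_{1T}-\Omega_1|^2\to0$. The other claim in (ii) follows from Markov's inequality.
\end{proof}

\begin{lemma}[Span of the reweightings]\label{lem:span}
Let $\mu(\gamma_t)$ be square integrable with values in a separable Hilbert space. Let $S$ be the closure of $\{E[e\mu]:e\text{ bounded},\ E[e]=0\}$. Then $\mu-E[\mu]\in S$ almost surely. In finite dimension, $S$ is the range of $var(\mu)$, and there is a linear map $s\mapsto e_s$ from $S$ to bounded mean-zero functions with $E[e_s\mu]=s$.
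\end{lemma}

\begin{proof}
A vector $u$ is orthogonal to $S$ if and only if $\langle u,\mu\rangle$ is almost surely constant. Applying this to a countable basis of $S^\perp$ gives the first claim. It also identifies $S^\perp$ with the kernel of the variance. In finite dimension the linear space $\{E[e\mu]\}$ is closed, so one may choose $e_s$ on a basis of $S$ and extend linearly.
\end{proof}

We use the following standard facts; see Bochnak, Coste, and Roy (1998, Chapters 2 and 9) and van den Dries and Miller (1996, Section 4).
\begin{enumerate}
\item[(F1)] A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. The finite members of a semialgebraic family have bounded cardinality.
\item[(F2)] Given finitely many semialgebraic subsets of a Euclidean space and semialgebraic functions on them, the space has a finite partition into connected semialgebraic embedded $C^3$ manifolds with three properties. Each subset is a union of strata. Each function is $C^3$ on every stratum in its domain. The frontier of each stratum is a union of strata of lower dimension.
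\item[(F3)] (\L ojasiewicz inequality.) Let $f_1$ and $f_2$ be continuous and semialgebraic on a compact semialgebraic set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|\le C|f_1|^\nu$ for some $C,\nu>0$.
\end{enumerate}

\begin{lemma}[Branches]\label{lem:strata}
Under Assumption \ref{a:semi}, the symmetric matrices have a finite partition as in (F2) with the following property. On each stratum, $\Theta(B)=\{c_1(B),\dots,c_s(B)\}$ for some $s\ge0$ and $C^3$ functions $c_1<\dots<c_s$.
\end{lemma}

\begin{proof}
The relation $c\in\Theta(B)$ states that there are $y\in\cM\cap\cA(B)$ and $\eta>0$ such that $\Psi=c$ at all points of $\cM\cap\cA(B)$ within distance $\eta$ of $y$. By (F1), this relation is semialgebraic.

Distinct elements of $\Theta(B)$ correspond to disjoint nonempty relatively open sets in a separable metric space, so $\Theta(B)$ is countable. By (F1) it is finite, with cardinality bounded over $B$. The sets on which the cardinality is constant are semialgebraic, and so is the $j$th smallest element of $\Theta(B)$ as a function on each of them. Apply (F2).
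\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, T. M., and A. B. Nobel (1998). On density estimation from ergodic processes. \emph{Annals of Probability} 26, 794--804.

Ahn, S. C., Y. H. Lee, and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.

Andrews, D. W. K. (2005). Cross-section regression with common shocks. \emph{Econometrica} 73, 1551--1585.

Andrews, I., J. Chen, and O. Tecchio (2025). The purpose of an estimator is what it does: Misspecification, estimands, and over-identification. Working paper.

Antoine, B., H. Bonnal, and E. Renault (2007). On the efficient use of the informational content of estimating equations: Implied probabilities and Euclidean empirical likelihood. \emph{Journal of Econometrics} 138, 461--487.

Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bulletin of Economics and Statistics} 49, 431--434.

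Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens, and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118.

Arkhangelsky, D., and V. Korovkin (2019). On policy evaluation with aggregate time-series shocks. Working paper.

Bahadur, R. R., and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Bochnak, J., M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.

Chen, K., and T. J. Vogelsang (2024). Fixed-$b$ asymptotics for panel models with two-way clustering. \emph{Journal of Econometrics} 244.

Chiang, H. D., B. E. Hansen, and Y. Sasaki (2022). Standard errors for two-way clustering with serially correlated time effects. arXiv:2201.11304.

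Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2025). Analytic inference with two-way clustering. Working paper.

Doukhan, P., P. Massart, and E. Rio (1994). The functional central limit theorem for strongly mixing processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 30, 63--82.

Hansen, L. P., J. Heaton, and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \emph{Journal of Business \& Economic Statistics} 14, 262--280.

Hounyo, U., and J. Lin (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., J. Lin, X. Song, and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Kapetanios, G., M. H. Pesaran, and T. Yamagata (2011). Panels with non-stationary multifactor error structures. \emph{Journal of Econometrics} 160, 326--348.

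Krengel, U. (1978). On the speed of convergence in the ergodic theorem. \emph{Monatshefte f\"ur Mathematik} 86, 3--6.

Liang, K.-Y., and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

Miao, H. (2026). Subsampling under two-way clustering with serial correlation. arXiv:2604.27215.

Ornstein, D. S., and B. Weiss (1990). How sampling reveals a process. \emph{Annals of Probability} 18, 905--930.

Peters, J., P. B\"uhlmann, and N. Meinshausen (2016). Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society B} 78, 947--1012.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.

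Preinerstorfer, D., and B. M. P\"otscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.

Thompson, S. B. (2011). Simple formulas for standard errors that cluster by both firm and time. \emph{Journal of Financial Economics} 99, 1--10.

van den Dries, L., and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.
\par}

\end{document}
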